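\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\Span}[1]{\mathrm{span}\{#1\}}

\newcounter{all}
\newtheorem{definition}[all]{Definition}
\newtheorem{theorem}[all]{Theorem}
\newtheorem{lemma}[all]{Lemma}
\newtheorem{proposition}[all]{Proposition}
\newtheorem{corollary}[all]{Corollary}
\newtheorem{remark}[all]{Remark}

\title{\LARGE \bf Flatness Along Singular Arcs with Controllable\\ Zero Dynamics, after Adding Idle Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flat output is usually valid only outside a singular set. A trajectory may stay inside this set, as happens at a singular equilibrium or on an active constraint written with a slack variable. We show that flat outputs containing derivatives of the inputs can remove such singularities. Suppose that the differential of a flat parameterization has poles of finite order along $e_1\cdots e_r=0$, where $(e_1,\ldots,e_r)$ has a vector relative degree. Suppose also that the zero dynamics of each $e_i$ which vanishes to infinite order along the reference trajectory has a controllable linearization there. Then the system is locally flat at the reference point once finitely many inputs are added which do not act on it. The zero dynamics need not be flat. Consequently, a flat system with inequality constraints which have a vector relative degree and are written with slack variables is flat in this sense exactly where its linearization is controllable. Examples show that input derivatives cannot be avoided, and that in general a controllable linearization of the system itself is not enough.
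\end{abstract}

\section{INTRODUCTION}

A control system
\begin{align}\label{eq:sys}
\dot x=f(x,u)
\end{align}
with $n$ states and $m$ inputs is flat, in the sense of Fliess, L\'evine, Martin and Rouchon \cite{FLMR95,FLMR99}, if $x$ and $u$ can be recovered without integration from $m$ freely assignable functions
\begin{align}\label{eq:y}
y=\varphi(x,u,\dot u,\ldots,u^{(q)})
\end{align}
and their time derivatives. Nearly all flat outputs used in practice depend on $x$ and $u$ alone. Gst\"ottner, Kolar and Sch\"oberl \cite{GKS} proved that the input derivatives in \eqref{eq:y} are nevertheless needed, by exhibiting a flat system which has no $(x,u)$-flat output. Their analysis concerns generic points, and the parameterization of their example breaks down on $\ddot y_1+\dot y_1^3=0$. In this paper we ask what input derivatives can achieve at points where a known flat output fails.

Kaminski, L\'evine and Ollivier \cite{KLO18} call such a singularity apparent if another flat output is regular there, and intrinsic otherwise. Controllability of the linearization is necessary for a singularity to be apparent \cite{KLO18,Ollivier}. Regular flat outputs have been constructed for particular classes, among them affine systems with $n-1$ inputs \cite{KLO20} and triangular forms away from their singular controls \cite{LNR}. For linear time-varying systems with polynomial coefficients, Quadrat and Robertz remove singular instants by adding inputs \cite{QR05} or by means of Stafford's theorem \cite{QR07}. We are not aware of a general result for nonlinear systems and trajectories which remain in the singular set.

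\begin{remark}
As in \cite{QR05}, we allow \emph{idle inputs}, i.e., additional inputs on which $f$ does not depend. They are signals inside the controller and leave the plant unchanged. A flat output of the system with $k$ idle inputs parameterizes the trajectories of the plant exactly, by $m+k$ free functions.
\end{remark}

The following system illustrates the problem:
\begin{align}\label{eq:ex}
\dot x_1=u_1\,,\qquad \dot x_2=x_1+u_1^2+u_2^2\,.
\end{align}
It describes the inequality $\dot x_2\geq x_1+\dot x_1^2$. Its flat output $y=x$ is singular on $u_2=0$, in particular at the equilibrium $x=0$, $u=0$. The trajectories with $u_2\equiv 0$ form a system which violates the ruled manifold criterion \cite{Rouchon,Sluis} and has no parameterization by free functions at all. Yet, with two idle inputs, \eqref{eq:sys} in the instance \eqref{eq:ex} is flat on a full neighborhood of the equilibrium.\footnote{The flat output and its inverse are written out in the appendix.} No $(x,u)$-flat output achieves this, however many idle inputs are added.

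Our main result, Theorem \ref{thm:main}, explains this. Regard the function $e$ which defines the singular set as an output, and assume that it has a relative degree and that the singularity is of finite order. The trajectories inside the singular set then form the zero dynamics of $e$. We prove that \emph{the singularity can be removed locally, after adding idle inputs, wherever this zero dynamics has a controllable linearization}. At an equilibrium, the condition says that the linearized system with output $e$ has no invariant zeros. The theorem also covers several singular hypersurfaces with a vector relative degree, and trajectories which merely cross some of them. For flat systems with inequality constraints it gives a necessary and sufficient condition (Corollary \ref{cor:constraints}).

The proof has two parts. First, a flat system is equivalent, up to idle inputs, to the same system with additional actuators of strength $e^M$. Hence its equations matter only modulo $e^M$. Second, we match the system with a regularly flat one, order by order in $e,\dot e,\ldots$ This expansion need not converge. By a classical lemma of Levi, however, it terminates modulo $e^M$ and its derivatives, and that suffices.

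\section{PRELIMINARIES}

All functions are smooth and all statements are local. We write $[u]$ for $u$ together with finitely many of its derivatives, and we admit systems
\begin{align}\label{eq:gen}
\dot x=f(x,[u])\,.
\end{align}
They take the form \eqref{eq:sys} when the lower derivatives of $u$ are made states.

A \emph{point} $p$ is a value of $(x,u,\dot u,\ldots)$. It determines the Taylor series of a trajectory. Let $\A$ be the ring of germs at $p$ of functions of finitely many of these coordinates, and let $\Omega$ be the free $\A$-module with basis $\dd x,\dd u,\dd\dot u,\ldots$ The total time derivative $D$ acts on both and commutes with $\dd$. For a tuple $y$ of functions, $\gen y\subset\Omega$ denotes the submodule generated by all $\dd y_i^{(j)}$, $j\geq0$.

A function $h$ \emph{vanishes along} $p$ if $(D^jh)(p)=0$ for all $j\geq0$. These functions form an ideal $\I$ with $D\I\subset\I$. The point $p$ is an equilibrium if $\dot x$ and $\dot u$ vanish along $p$.

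\begin{definition}\label{def:flat}
Let $Q\in\A$ have a nowhere dense zero set. A tuple $y\in\A^m$ is a \emph{flat output with denominator} $Q$ if the components of $Q^c\dd x$ and $Q^c\dd u$ lie in $\gen y$ for some $c\geq0$. If $\gen y=\Omega$, then $y$ is \emph{regular} and the system is \emph{flat at} $p$. The system is \emph{stably flat at} $p$ if, after adding finitely many idle inputs, it is flat at some point above $p$.
\end{definition}

For analytic data, a flat output which is defined near $p$ and valid at generic points always has a denominator, by Cramer's rule. The parameterization may have poles or branch points. In \eqref{eq:ex}, $y=x$ has the denominator $u_2$.

\begin{lemma}\label{lem:indep}
If $y$ is a flat output with a denominator, the forms $\dd y_i^{(j)}$ are linearly independent over $\A$.
\end{lemma}

\textit{Proof.} A nontrivial relation has a nonvanishing leading coefficient on some open set where $Q\neq0$. There, the relation and its derivatives bound the dimension of $\Span{\dd y,\ldots,\dd y^{(N)}}$ by $(m-1)N$ plus a constant. But this span contains $\dd u,\ldots,\dd u^{(N-N_0)}$ for a fixed $N_0$, which is impossible for large $N$.\hfill$\square$

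If the differentials of a family of functions form a basis of $\Omega$, they are independent at $p$, and every element of $\A$ is a smooth function of finitely many members of the family. We call such a family coordinates. Thus regularity is the usual notion of a flat output near $p$.

We will also use the following \emph{substitution principle}. Let $X,U$ be tuples in $\A$ which satisfy the equations of a second system with the same number of inputs, and let $\gen{X,U}=\Omega$. If the second system is stably flat at $(X,U,\dot U,\ldots)(p)$, then the first is stably flat at $p$. Indeed, it suffices to substitute $X,U$ into the flat output.

For \eqref{eq:sys}, put $A=\partial_xf$, $B_0=\partial_uf$ and $B_{j+1}=AB_j-\dot B_j$. The system is \emph{linearly controllable at} $p$ if the columns of the matrices $B_j(p)$, $j\geq0$, span $\R^n$ \cite{SM}. This property is preserved by state transformations, static feedback and prolongations. The next lemma is known; for (b) see \cite{KLO18,Ollivier}.

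\begin{lemma}\label{lem:ctrb}
(a) If \eqref{eq:sys} is linearly controllable at $p$, there are linear differential operators $P_1,P_2$ with coefficients in $\A$ such that $(D-A)P_1+B_0P_2=I$.

(b) If \eqref{eq:sys} is stably flat at $p$, it is linearly controllable at $p$.
\end{lemma}

\textit{Proof.} (a) As operators, $B_{j+1}=B_jD-(D-A)B_j$. By induction, every $B_j$ has the form $(D-A)P_1+B_0P_2$. So does $I$, since $I=\sum_jB_jC_j$ for suitable matrices $C_j$ over $\A$.

(b) Replace all coefficients by their Taylor series in $t$ along $p$. If the rank condition fails, $\dot\pi=-\pi A$ has a nonzero formal solution with $\pi B_0=0$, and then $D(\pi\,\dd x)=0$. But $D$ raises the order of every nonzero combination of the forms $\dd y^{(j)}$ of a regular flat output.\hfill$\square$

The next proposition is the first half of our argument. Its proof follows the pattern of Tougeron's implicit function theorem \cite{Tougeron}, in which a perturbation divisible by a high power of the Jacobian can be absorbed.

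\begin{proposition}\label{prop:act}
Let \eqref{eq:gen} have a flat output with denominator $Q=Q(x,[u])$. For every sufficiently large $M$, the system \eqref{eq:gen} with $n+m$ idle inputs is transformed by a change of coordinates into
\begin{align}\label{eq:W}
\dot x=f(x,[u])+Q^Mw\,,\qquad w\in\R^n\,,
\end{align}
with $m$ idle inputs. Both systems are taken at the point above $p$ where the added inputs and all their derivatives are zero.
\end{proposition}

\textit{Proof.} Put $z=(x,u)$ and let $y=\varphi(x,[u])$ be the flat output. Linearizing the pair $(\dot x-f,\varphi)$ gives a square matrix $L$ of differential operators. Its two blocks of rows satisfy $L_1\dd z=0$ and $L_2\dd z=\dd y$.

By assumption, $\dd z=S\,\dd y$ for an operator $S$ with coefficients in $\A[1/Q]$. Every operator which annihilates $\dd z$ is a left multiple of $L_1$, because $L_1$ can be used to eliminate all derivatives of $\dd x$. Hence $I-SL_2=TL_1$ for some $T$, and $(T,S)$ is a left inverse of $L$. By Lemma \ref{lem:indep} and the form of $L_1$, no nonzero operator annihilates $L$ from the left. So $(T,S)$ is a two-sided inverse $L^{-1}$.

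Choose $c\geq1$ at least as large as the orders of the derivatives in $f$, $\varphi$ and $Q$, and as the order of $L^{-1}$ plus the power of $Q$ in its denominators. Then $L^{-1}$ lowers the power of $Q$ dividing its argument by at most $c$. Let $M\geq6c$, add idle inputs $v\in\R^{n+m}$, and put
\begin{align*}
\zeta=L^{-1}(Q^Mv)\,,\qquad \bar z=z+\zeta\,.
\end{align*}
A bar denotes evaluation at $\bar z$. Let $[\zeta]$ stand for the derivatives of $\zeta$ up to order $c$. They lie in $Q^{M-2c}\A$ and are linear in $[v]$. Taylor's formula gives
\begin{align*}
(D\bar x-\bar f,\ \bar\varphi-y)=Q^Mv+N\,,\qquad \bar Q=Q+N'\,.
\end{align*}
Here $N$ is quadratic and $N'$ is linear in $[\zeta]$, with coefficients which are smooth functions of $x$, $[u]$ and $[\zeta]$. In particular $N\in Q^{M+1}\A$, $N'\in Q^2\A$, and $\bar Q/Q$ is a unit. Therefore
\begin{align}\label{eq:vbar}
(D\bar x-\bar f,\ \bar\varphi-y)=\bar Q^M\bar v
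\end{align}
defines smooth functions $\bar v=(w,w')$, which vanish along the chosen point. The first block of \eqref{eq:vbar} says that $(\bar x,\bar u,w)$ solves \eqref{eq:W}.

We claim that $\Lambda=\gen{\bar z,\bar v}$ equals $\Omega$. Differentiating \eqref{eq:vbar} gives $\bar L\dd\bar z-(0,\dd y)=\dd(\bar Q^M\bar v)$, while $L\dd z=(0,\dd y)$. Hence
\begin{align*}
L\,\dd\zeta=(L-\bar L)\dd\bar z+\dd(\bar Q^M\bar v)\in Q^{M-2c}\Lambda\,.
\end{align*}
It follows that $\dd\zeta\in Q^{M-3c}\Lambda$ and $\dd[\zeta]\in Q^{M-4c}\Lambda$. Thus $\dd z\in\Lambda$. Moreover, $\dd N\in Q^{2M-6c}\Lambda\subset Q^M\Lambda$ and $\dd N'\in Q\Lambda$. The identity $v=(1+N'/Q)^M\bar v-N/Q^M$ now gives $\dd v\in\Lambda$, which proves the claim.

By \eqref{eq:vbar}, the $n+2m$ functions $(\bar z,w')$ then form a flat output with denominator $Q$, so Lemma \ref{lem:indep} applies to them. The form $\dd w^{(j)}$ equals $\bar Q^{-M}\dd\bar x^{(j+1)}$ plus terms in lower derivatives of $\dd\bar x$ and in derivatives of $\dd\bar u$. Consequently the generators $\dd\bar x$, $\dd\bar u^{(j)}$, $\dd\bar v^{(j)}$ of $\Omega$ are independent, and $\bar x,\bar u^{(j)},\bar v^{(j)}$ are coordinates.\hfill$\square$

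\section{MAIN RESULT}

Let $e=(e_1,\ldots,e_r)$ be functions which have a vector relative degree at $p$, possibly after the inputs have been prolonged. Relative degree zero is allowed. By the standard normal form \cite{Isidori}, the system can be written as
\begin{align}\label{eq:nf}
\dot x=f(x,[e],u)\,,\qquad u\in\R^{m-r}\,,
\end{align}
where $e$ and $u$ are free and $x\in\R^n$ now denotes the remaining states. The \emph{zero dynamics of} $e_i$ is the system obtained from \eqref{eq:nf} by setting $e_i\equiv0$. It has $m-1$ inputs.

\begin{theorem}\label{thm:main}
Let a system have a flat output with denominator $e_1\cdots e_r$ near $p$, where $(e_1,\ldots,e_r)$ has a vector relative degree at $p$. Suppose that for every $e_i$ which vanishes along $p$, the zero dynamics of $e_i$ is linearly controllable at $p$. Then the system is stably flat at $p$. If $p$ is an equilibrium, the point above $p$ can be chosen to be an equilibrium as well.
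\end{theorem}

\textit{Proof.} Factors with $e_i(p)\neq0$ can be dropped, and there is nothing to prove if $n=0$ in \eqref{eq:nf}. We first treat a single factor $e$.

In each of the two cases below, we choose a comparison system
\begin{align}\label{eq:comp}
\dot X=F(X,e,[U],[\lambda])
\end{align}
with inputs $e,U,\lambda$ which is flat at a point above $p$. We then fix $M\geq1$ such that Proposition \ref{prop:act} applies, with $Q=e$, to both \eqref{eq:nf} and \eqref{eq:comp}. Finally, we construct functions $X,U$ on \eqref{eq:nf} with idle inputs such that $X-x$ and $U-u$ vanish along $p$, $\partial_xX=I$ at $p$, and the error $\delta=DX-F(X,e,[U],[\lambda])$ satisfies
\begin{align}\label{eq:err}
\begin{aligned}
&\delta=\textstyle\sum_{j=0}^Jc_j\,(e^M)^{(j)}\,,\qquad c_j\in\I^n\,,\\
&(e^M)^{(j)}(p)=0\quad\text{for }j<J\,.
\end{aligned}
\end{align}

\textit{\textbf{Case 1.} $e$ does not vanish along $p$.} Add one idle input $\lambda$ whose Taylor series along $p$ is $t$, and let
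\begin{align*}
F=(X_2,\ldots,X_n,e)+\psi(\lambda)\,.
\end{align*}
This system has the regular flat output $(X_1,U,\lambda)$. Take $X=x$ and $U=u$. By Borel's theorem, $\psi$ can be chosen such that $\delta$ vanishes along $p$. If $J$ is the least integer with $(e^M)^{(J)}(p)\neq0$, then \eqref{eq:err} holds with the single coefficient $c_J=\delta/(e^M)^{(J)}$.

\textit{\textbf{Case 2.} $e$ vanishes along $p$.} Let $\dot x=f_0(x,u)$ be the zero dynamics. We proceed in three steps.

\textit{a) The comparison system.} We let $e$ act on the zero dynamics as a flat input in the sense of \cite{WZ}. Add idle inputs $\lambda\in\R^n$, put $h_0=\lambda^Tx$, and let $h_{j+1}$ be the derivative of $h_j$ along the zero dynamics. The row $\partial_xh_j$ equals $(\lambda^{(j)})^T$ plus terms in lower derivatives of $\lambda$. Hence we can choose the point above $p$ such that $H=\partial_x(h_0,\ldots,h_{n-1})$ is invertible there.

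At an equilibrium, $\lambda$ can be taken constant. Indeed, after a preliminary linear feedback on $u$, the matrix $A=\partial_xf_0$ has distinct eigenvalues at $p$, and the rows of $H$ are $\lambda^TA^j$.

Let $g(x,[u],[\lambda])$ be the last column of $H^{-1}$ and put
\begin{align*}
F=f_0(X,U)+e\,g(X,[U],[\lambda])\,.
\end{align*}
Along this system, $\dot h_j=h_{j+1}$ for $j\leq n-2$ and $\dot h_{n-1}=h_n+e$. So $(h_0,U,\lambda)$ is a regular flat output.

\textit{b) Matching the two systems.} We solve a sequence of homological equations, as in approximate linearization \cite{Krener}, but we expand only in $e$ and its derivatives. A monomial $\mu=e^{(j_1)}\cdots e^{(j_l)}$ has \emph{degree} $l$ and \emph{weight} $j_1+\cdots+j_l$.

Let $P_1,P_2$ be the operators of Lemma \ref{lem:ctrb}(a) for the zero dynamics. Let $\sigma\geq1$ bound their orders and the orders of the derivatives in $f$ and $g$. Put $K=2M(10\sigma+1)$. In the sums below, $\mu$ runs over the finitely many monomials with
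\begin{align}\label{eq:weights}
\text{degree }l\in\{1,\ldots,K-1\}\,,\quad\text{weight}\leq(5l-3)\sigma\,.
\end{align}
With new inputs $\hat u,\beta_\mu\in\R^{m-1}$, we make the ansatz
\begin{align}\label{eq:ansatz}
\begin{aligned}
U&=\hat u+\textstyle\sum_\mu\beta_\mu\mu\,,\\
u&=U+\kappa\,,&\kappa&=\textstyle\sum_\mu\kappa_\mu\mu\,,\\
X&=x+\chi\,,&\chi&=\textstyle\sum_\mu\chi_\mu\mu\,.
\end{aligned}
\end{align}
The coefficients $\kappa_\mu,\chi_\mu$ will be smooth in $x,[\hat u],[\lambda]$ and polynomial in $[\beta]$. Denote the parts of degree $l$ by $\kappa_l$ and $\chi_l$.

The substitution for $u$ turns \eqref{eq:nf} into a system with state $x$ and inputs $e,\hat u,\lambda,\beta$. Let $D_0$ be the total derivative for $\dot x=f_0(x,\hat u)$ with the same inputs. Writing $f=f(x,[e],U+\kappa)$, we have
\begin{align*}
\delta=D_0\chi+f&+\partial_x\chi\,\big(f-f_0(x,\hat u)\big)\\
&-F(x+\chi,e,[U],[\lambda])\,.
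\end{align*}
Expand all terms except $D_0\chi$ by Taylor's formula, with a remainder of order $K$, in the quantities
\begin{align}\label{eq:small}
[e]\,,\quad[U-\hat u]\,,\quad\kappa\,,\quad\chi\,,\quad\partial_x\chi\,,
\end{align}
where the brackets contain derivatives up to order $\sigma$. There is no constant term, and the terms linear in $U-\hat u$ cancel. For $l<K$, the part of degree $l$ of the expansion is therefore
\begin{align}\label{eq:hom}
(D_0-A)\chi_l+B_0\kappa_l+\delta_l\,,
\end{align}
with $A=\partial_xf_0$ and $B_0=\partial_uf_0$ evaluated at $(x,\hat u)$. Here $\delta_1$ is linear in $e,\ldots,e^{(\sigma)}$. For $l\geq2$, $\delta_l$ comes from products of at least two of the quantities \eqref{eq:small}. So $\delta_l$ involves only those $\chi_\mu,\kappa_\mu,\beta_\mu$ for which $\mu$ has degree less than $l$.

In each of the quantities \eqref{eq:small}, a monomial of degree $l$ has weight at most $(5l-2)\sigma$. Hence $\delta_l$ has weight at most $(5l-4)\sigma$; this also holds for $l=1$. Define recursively
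\begin{align*}
\chi_l=-P_1\delta_l\,,\qquad\kappa_l=-P_2\delta_l\,,
\end{align*}
with $P_1,P_2$ formed from $D_0$. Then \eqref{eq:hom} vanishes. Since $D_0$ preserves degrees and raises weights by at most one, $\chi_l$ and $\kappa_l$ respect \eqref{eq:weights}. They depend only on the $\beta_\mu$ of degree less than $l$.

What remains of $\delta$, including the Taylor remainder, is a combination with smooth coefficients of monomials of degree $l\geq K$ and weight at most $5\sigma l$. By Levi's lemma (Lemma \ref{lem:levi} in the appendix), each such monomial is a combination of derivatives of $e^M$ whose coefficients are polynomials in $[e]$ without constant term. As $e$ vanishes along $p$, this gives \eqref{eq:err} and the other required properties of $X$ and $U$.

\textit{c) Realizing the ansatz.} The correction $\kappa$ contains derivatives of $\hat u$, so we have to check that \eqref{eq:ansatz} can be inverted. This is the purpose of the inputs $\beta_\mu$. Add idle inputs $b_\mu\in\R^{m-1}$ to \eqref{eq:nf}, vanishing along $p$, and define
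\begin{align}\label{eq:inv}
\hat u=u-\textstyle\sum_\mu b_\mu\mu\,,\qquad\beta_\mu=b_\mu-\kappa_\mu\,.
\end{align}
This is an explicit recursion on the degree of $\mu$, because $\kappa_\mu$ involves only the $\beta_{\mu'}$ of lower degree. The functions so defined satisfy $u=U+\kappa$. Conversely, $u$ and $b$ are recovered from $x,e,\hat u,\lambda,\beta$.

\textit{\textbf{Conclusion for one factor.}} In both cases we have reached \eqref{eq:err}. If $J\geq1$, replace $X$ by
\begin{align*}
X-c_J\,(e^M)^{(J-1)}\,.
\end{align*}
This cancels the last term of $\delta$. It creates the term $-\dot c_J(e^M)^{(J-1)}$, and it changes $F$ by a smooth matrix times $c_J(e^M)^{(J-1)}$. So \eqref{eq:err} holds with $J-1$ in place of $J$. The function $(e^M)^{(J-1)}$ is zero at $p$ and independent of $x$, so we still have $\partial_xX=I$ at $p$. Also, $X-x$ still vanishes along $p$. After $J$ such steps, $\delta=c_0e^M$ with $c_0\in\I^n$.

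Now consider the system $\dot x=f(x,[e],u)+e^Mw$ with the same idle inputs, at the point where $w$ vanishes along $p$. Define $X$ and $U$ on it by the same formulas, including \eqref{eq:inv} in Case 2. The chain rule gives
\begin{align}\label{eq:final}
\dot X=F(X,e,[U],[\lambda])+e^M\bar w\,,\quad\bar w=c_0+\partial_xX\,w\,,
\end{align}
and $\bar w$ vanishes along $p$.

The functions $X,e,U,\lambda,\bar w$, together with $\beta$ in Case 2, generate $\Omega$. Indeed, one recovers in turn $\hat u$, then $x$, and then $u$, $b$ and $w$. The number of inputs is unchanged, with $\beta$ acting as an idle input of \eqref{eq:final}. By Proposition \ref{prop:act} for \eqref{eq:comp}, the system \eqref{eq:final} is stably flat at this point. By the substitution principle, so is $\dot x=f+e^Mw$. By Proposition \ref{prop:act} for \eqref{eq:nf}, the original system is stably flat at $p$.

\textit{\textbf{Several factors.}} Take $M$ from Proposition \ref{prop:act} for \eqref{eq:nf} and $Q=e_1\cdots e_r$. For $i=0,\ldots,r$, consider
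\begin{align*}
W_i:\quad\dot x=f(x,[e],u)+(e_1\cdots e_i)^Mw
\end{align*}
at the point where $w$ vanishes along $p$. The system $W_0$ has the regular flat output $(x,e,u)$.

Suppose that $W_{i-1}$ with idle inputs has a regular flat output. Substituting $e_i^Mw$ for $w$ gives a flat output with denominator $e_i$ for $W_i$ with the same idle inputs. Up to idle inputs, the zero dynamics of $e_i$ in $W_i$ is its zero dynamics in \eqref{eq:nf}. After the lower derivatives of the other $e_j$ have been made states, the result for one factor shows that $W_i$ is stably flat. By induction $W_r$ is stably flat, and by Proposition \ref{prop:act} so is \eqref{eq:nf}.

If $p$ is an equilibrium, only Case 2 occurs, and every idle input added above is constant along $p$.\hfill$\square$

We now apply the theorem to constraints $\gamma_1\geq0,\ldots,\gamma_r\geq0$. If $\gamma$ has a vector relative degree, the system can be written as $\dot x=f(x,[\gamma],u)$. The classical slack variables $\gamma_i=e_i^2$, see \cite{JL}, lead to
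\begin{align}\label{eq:slack}
\dot x=f(x,[e_1^2],\ldots,[e_r^2],u)\,.
\end{align}
Every trajectory of \eqref{eq:slack} satisfies the constraints. Every trajectory on which each $\gamma_i$ is the square of a smooth function arises in this way, including the boundary arcs. A flat output of the unconstrained system becomes singular for \eqref{eq:slack} as soon as a constraint is active.

\begin{corollary}\label{cor:constraints}
Let a system be flat at $p$, and let $\gamma$ have a vector relative degree at $p$. Then \eqref{eq:slack} is stably flat at a point above $p$ if and only if it is linearly controllable there.
\end{corollary}

\textit{Proof.} Necessity is Lemma \ref{lem:ctrb}(b). Conversely, let $y$ be a regular flat output of the original system, regarded as a function on \eqref{eq:slack}. Then $\gen y$ contains $\dd x$, $\dd u$ and $\dd\gamma_i=2e_i\dd e_i$, so $y$ has the denominator $e_1\cdots e_r$. If $e_i$ vanishes along the point, it drops out of the linearization of \eqref{eq:slack}. Hence the zero dynamics of $e_i$ is linearly controllable, and Theorem \ref{thm:main} applies.\hfill$\square$

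For instance, a point in the plane with the speed limit $|\dot x|\leq1$ gives $\dot x=\sqrt{1-e^2}\,(\cos u,\sin u)$. On an arc at full speed, this system is stably flat exactly at the points where some derivative of the heading $u$ is nonzero.

\section{EXAMPLES}

We first return to \eqref{eq:ex}. The zero dynamics of $u_2$ is $\dot x_1=u_1$, $\dot x_2=x_1+u_1^2$, whose linearization at the origin is a double integrator. So Theorem \ref{thm:main} applies. The input derivatives which its proof introduces are unavoidable.

\begin{proposition}
The system \eqref{eq:ex} is stably flat at the equilibrium $x=0$, $u=0$. For any number of idle inputs, no flat output which depends only on the state and the inputs is regular at a point above this equilibrium.
\end{proposition}

\textit{Proof.} Suppose that $y$ is such a flat output, and include the idle inputs in $u$. We first show that $x$ is a function of $y$ and $\dot y$. At generic points, this is the bound of \cite{KSS}, which is also used in \cite{GKS}.

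Put $\Y_j=\Span{\dd y,\ldots,\dd y^{(j)}}$ and $\X_j=\Y_j\cap\Span{\dd x}$, with $\Y_{-1}=0$. Work on the dense open set where the dimensions are locally constant. A form in $\X_{j+1}$ can be written as $a\,\dd y+D\eta$ with $\eta\in\Y_j$. Then $D\eta\in\Span{\dd x,\dd u}$, which forces $\eta\in\X_j$. Hence
\begin{align*}
\X_{j+1}=(\Y_0+\X_j+D\X_j)\cap\Span{\dd x}\,.
\end{align*}
The sequence $\X_j$ therefore increases strictly until it reaches $\Span{\dd x}$. As $n=2$, we get $\dd x\in\Y_1$, and by continuity this holds on a whole neighborhood.

Consequently $u_2^2=\dot x_2-x_1-\dot x_1^2$ is a quadratic polynomial in $\ddot y$, with Hessian $-2a^Ta$, where $a=\partial x_1/\partial\dot y$. Take a trajectory through the given point with $x\equiv0$ and $u_1\equiv u_2\equiv0$. Along it, $u_2^2$ attains its minimum, so $a=0$ and $\dd x_1\in\Y_0$.

Along the same trajectory, $D\,\dd x_2=\dd x_1$. Writing $\dd x_2=a_0\dd y+a_1\dd\dot y$, we obtain $a_1=0$ and $a_0+\dot a_1=0$. Thus $\dd x_2=0$, a contradiction.\hfill$\square$

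The second example shows that controllability of the zero dynamics cannot be replaced by controllability of the system. Consider
\begin{align}\label{eq:counter}
\dot x_1=e\,,\quad\dot x_2=x_1\,,\quad\dot x_3=x_2+x_1^2+e^2u
\end{align}
with inputs $e$ and $u$. It has the flat output $(x_2,x_3)$ with denominator $e$, and its linearization at the origin is a chain of three integrators.

\begin{proposition}
The system \eqref{eq:counter} is stably flat at $p$ if and only if $e$ does not vanish along $p$.
\end{proposition}

\textit{Proof.} Sufficiency follows from Theorem \ref{thm:main}. For necessity, add any number of idle inputs, let $C$ be the set $e=\dot e=\cdots=0$, and put $\theta=\dd x_3-2x_1\dd x_2$. Up to forms whose coefficients vanish on $C$, we have
\begin{align}\label{eq:theta}
D\theta=\dd x_2\,,\quad D^2\theta=\dd x_1\,,\quad D^{3+l}\theta=\dd e^{(l)}\,.
\end{align}
Suppose that $y$ is a regular flat output near a point of $C$, and write $\theta=\sum_ja_j\dd y^{(j)}$. Let $s$ be the largest index such that $a_s$ is not identically zero on $C$, and restrict attention to the part of $C$ where $a_s\neq0$.

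Since $D$ is tangent to $C$, the form $D^l\theta$ has the leading term $a_s\dd y^{(s+l)}$ there. By \eqref{eq:theta}, the forms
\begin{align*}
\dd y,\ \ldots,\ \dd y^{(s)},\ \dd x_2,\ \dd x_1,\ \dd e,\ \dd\dot e,\ \ldots
\end{align*}
are linearly independent. So $\dd y,\ldots,\dd y^{(s)},\dd x_2,\dd x_1$ remain independent after pulling back to $C$. On $C$, however, $\theta=\sum_{j\leq s}a_j\dd y^{(j)}$, and its exterior derivative is
\begin{align*}
-2\,\dd x_1\wedge\dd x_2=\textstyle\sum_{j\leq s}\dd a_j\wedge\dd y^{(j)}\,.
\end{align*}
Wedging with all $\dd y_i^{(j)}$, $j\leq s$, contradicts the independence.\hfill$\square$

\begin{remark}
In the example of \cite{GKS}, the function $e=\ddot y_1+\dot y_1^3$ is a denominator and has a relative degree. By Theorem \ref{thm:main}, that system is stably flat at every point along which $e$ does not vanish. On $e\equiv0$, the component $y_1$ obeys an autonomous equation, so the zero dynamics is uncontrollable. We do not decide stable flatness at these points.
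\end{remark}

\section{CONCLUSIONS}

Input derivatives in a flat output can be needed even for systems which are $x$-flat at generic points. Together with idle inputs, they remove singularities of finite order along hypersurfaces with a vector relative degree, provided that the zero dynamics of each hypersurface containing the trajectory is linearly controllable. This includes singular equilibria and boundary arcs of inequality constraints. The results are local, and we have not tried to minimize the number of idle inputs or the order of the flat output. For uncontrollable zero dynamics, \eqref{eq:counter} shows that further obstructions exist, and a complete description of them remains open.

\section*{APPENDIX}

\subsection{Levi's Lemma}

The following is a weak form of a result of Levi \cite{Levi}. We include a proof for completeness.

\begin{lemma}\label{lem:levi}
Let $C,M\geq1$ be integers and let $l\geq2M(2C+1)$. Every monomial in $e,\dot e,\ldots$ of degree $l$ and weight at most $Cl$ has the form $\sum_jc_j(e^M)^{(j)}$, where the $c_j$ are homogeneous polynomials of degree $l-M$ in $e,\dot e,\ldots$
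\end{lemma}

\textit{Proof.} At least half of the factors of such a monomial have order at most $2C$. Hence it is divisible by $(e^{(j)})^M$ for some $j$.

The polynomial $(e^M)^{(jM)}$ is a positive multiple of $(e^{(j)})^M$ plus other monomials of degree $M$ and weight $jM$. By convexity, each of the others has a larger sum of squared orders. So, up to a term of the required form, the given monomial is a combination of monomials with the same degree and weight and a larger sum of squared orders. The same reduction applies to each of these. There are only finitely many monomials of a given degree and weight, so the process ends with no monomial left.\hfill$\square$

\subsection{A Regular Flat Output for \eqref{eq:ex}}

Add two idle inputs $v$ and $b$, and consider the equilibrium $x=0$, $u=0$, $v=b=1$. With $\varepsilon=u_2/v$, put
\begin{align*}
y_1&=x_1-\varepsilon b\,,\\
y_2&=x_2-2\dot y_1\varepsilon b-\varepsilon\dot\varepsilon b^2\,,\\
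y_3&=v^2+\dot b^2\,,\\
y_4&=(1-2\ddot y_1)b-\ddot\varepsilon b^2+\varepsilon y_3\,.
\end{align*}
At the equilibrium, $y=(0,0,1,1)$. Substituting $u_1=\dot y_1+\dot\varepsilon b+\varepsilon\dot b$ and $u_2=\varepsilon v$ into \eqref{eq:ex} gives $\dot y_2=y_1+\dot y_1^2+\varepsilon y_4$. Hence
\begin{align*}
\varepsilon=(\dot y_2-y_1-\dot y_1^2)/y_4\,.
\end{align*}
The definition of $y_4$ is then an equation for $b$ whose derivative with respect to $b$ equals $1$ at the equilibrium. It determines $b$ as a smooth function of $[y]$. The remaining variables are
\begin{align*}
v&=(y_3-\dot b^2)^{1/2}\,,&u_2&=\varepsilon v\,,\\
x_1&=y_1+\varepsilon b\,,&u_1&=\dot x_1\,,\\
x_2&=y_2+2\dot y_1\varepsilon b+\varepsilon\dot\varepsilon b^2\,.
\end{align*}
All these expressions are smooth near the equilibrium.

\end{document}
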